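\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{aspt}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\sT}{\mathsf T}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks
\title{The diffusion map feedback particle filter on arbitrary time intervals:\\ well-posedness and propagation of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedback particle filter steers an unweighted ensemble by a gain function, which can be computed from a diffusion map. Pathiraja and Stannat compared this particle system with its mean field limit up to a stopping time that degenerates as the number $N$ of particles grows. They left open the well-posedness of the limit and convergence on a fixed time interval. We prove both on $\R^d$, for every Lipschitz drift, bounded Lipschitz observation function, bandwidth and finite number of fixed point iterations, provided the initial law has a stretched exponential tail. In probability, the mean trajectorial error is $O(N^{-1/2})$ and the mean square error is at most $N^{-1+o(1)}$. The Stratonovich correction may be included. When the fixed point equation is solved exactly, we obtain the mean square rate $1/N$ for as long as the limit stays regular.
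\end{abstract}

\noindent{\bf Keywords.} feedback particle filter, diffusion maps, McKean--Vlasov equation, common noise, propagation of chaos\\
{\bf AMS subject classifications.} 60H10, 60G35, 60K35, 65C35

\section{Introduction}

Consider a signal $S_t\in\R^d$ and a scalar observation $Z_t$ given by
\[
dS_t=\M(S_t)\,dt+dV^S_t,\qquad dZ_t=h(S_t)\,dt+dW_t,
\]
with independent Wiener processes $V^S,W$. Nonlinear filtering asks for the law of $S_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$. The feedback particle filter \cite{YMM13} represents this law by unweighted particles, each steered by the innovation through a gain function. The exact gain comes from a weighted Poisson equation and has to be approximated. A constant approximation gives the ensemble Kalman--Bucy filter, whose mean field limit is studied for instance in \cite{LS21}. Taghvaei, Mehta and Meyn \cite{TMM20} proposed a nonconstant approximation built on diffusion maps \cite{CL06}, and analysed it for independent samples from a fixed density.

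Pathiraja and Stannat \cite{PS21} studied the resulting interacting system and stated a propagation of chaos estimate up to a stopping time; see also \cite[Remark 4.5]{TM23}. We know of no later published result on this mean field limit. The closest work on a related model is by Ganguly and Sengupta \cite{GS26}, who treat noncompact laws for the deterministic flow of a normalised Gaussian kernel. The gain considered here involves a second normalisation and multiplies a common noise, so it is not covered by their results.

\subsection{The diffusion map gain}

Fix $\epsilon>0$ and let $g(x,y)=\exp(-|x-y|^2/4\epsilon)$. For a probability measure $\mu$ on $\R^d$ put
\[
q_\mu(x)=\int g(x,y)\mu(dy),\quad
n_\mu(x)=\int\frac{g(x,y)}{q_\mu(y)^{1/2}}\mu(dy),\quad
\sT_\mu(x,dy)=\frac{g(x,y)\,\mu(dy)}{n_\mu(x)\,q_\mu(y)^{1/2}}.
\]
The Markov kernel $\sT_\mu$ is reversible for $\pi_\mu\propto n_\mu q_\mu^{-1/2}\mu$. In \cite{TMM20} the Poisson equation is replaced by
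\begin{equation}\label{eq:fp}
\phi=\sT_\mu\phi+\epsilon(h-\pi_\mu(h)).
\end{equation}
Performing $L$ iterations from zero, as in \cite[Remark 3.1]{TMM20} and \cite[Theorem 1.1]{PS21}, gives
\begin{equation}\label{eq:series}
\phi_\mu=\epsilon\sum_{0\le l<L}\big(\sT_\mu^lh-\pi_\mu(h)\big).
\end{equation}
The case $L=\infty$ is the exact solution. With $r_\mu=\phi_\mu+\epsilon h$ and $\bar y=\int y\,\sT_\mu(x,dy)$, the gain $K=\nabla\sT_\mu r_\mu$ and its derivative are
\begin{equation}\label{eq:K}
\begin{aligned}
K(x,\mu)&=\frac1{2\epsilon}\int(y-\bar y)\big(r_\mu(y)-\sT_\mu r_\mu(x)\big)\sT_\mu(x,dy),\\
\nabla K(x,\mu)&=\frac1{4\epsilon^2}\int(y-\bar y)(y-\bar y)^\top\big(r_\mu(y)-\sT_\mu r_\mu(x)\big)\sT_\mu(x,dy).
\end{aligned}
\end{equation}
Additive constants in $r_\mu$ play no role, so for $L<\infty$ we drop $\pi_\mu(h)$ from \eqref{eq:series}.

\subsection{Problem statement}\label{sec:problem}

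For $\vartheta\in\{0,1\}$ let
\[
B(x,\mu)=-\tfrac12K(x,\mu)\big(h(x)+\mu(h)\big)+\tfrac\vartheta2\nabla K(x,\mu)K(x,\mu),\qquad G=(K,B).
\]
The system of \cite{PS21} has $\vartheta=0$, and $\vartheta=1$ restores the Stratonovich term omitted there. The particle system and its proposed limit are
\begin{align}
dX^i_t&=\M(X^i_t)dt+dV^i_t+K(X^i_t,\rho^N_t)dZ_t+B(X^i_t,\rho^N_t)dt,\label{eq:N}\\
d\bar X_t&=\M(\bar X_t)dt+dV_t+K(\bar X_t,\bar\rho_t)dZ_t+B(\bar X_t,\bar\rho_t)dt.\label{eq:MF}
\end{align}
Here $\rho^N_t$ is the empirical measure of $X^1_t,\dots,X^N_t$. Equation \eqref{eq:MF} is posed on a product $\Omega^0\times\Omega^1$ of filtered spaces, as in \cite[Section 2.1]{CD18}. The first factor carries $(S,W)$. The second carries $\bar X_0\sim\rho_0$ and the Wiener process $V$. A solution is a continuous adapted process satisfying \eqref{eq:MF}, where $\bar\rho_t(\omega^0)$ is the law of $\bar X_t(\omega^0,\cdot)$. Independent copies of $\Omega^1$ give $(X_0^i,V^i)$ and conditionally independent copies $\bar X^i$ with $\bar X^i_0=X^i_0$, whose empirical measure is $\bar\rho^N_t$. This is the coupling of \cite{Szn91}. For an arbitrary $T>0$ we wish to bound
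\[
\mathcal D^N_p=\frac1N\sum_{i=1}^N\sup_{t\le T}|X^i_t-\bar X^i_t|^p .
\]

Theorem 1.2 of \cite{PS21} takes $L=\infty$, presupposes a solution of \eqref{eq:MF}, and bounds the mean square error by $C/N$ up to a stopping time. In the arXiv version, the process is stopped at the latest when
\[
\min_i\frac1N\sum_k g(X^i_t,X^k_t)\Big(\sum_l g(X^k_t,X^l_t)\Big)^{-1/2}<\delta .
\]
Averaging over $i$ shows that this minimum is at most $N^{-1/2}$. The stopping time is therefore zero once $N>\delta^{-2}$, and the standing condition $N>1/(4\delta^3)$ of that paper forces this for all $N\ge16$. Changing the normalisation would not suffice. The process is also stopped when $\min_iq_{\bar\rho_t}(\bar X^i_t)<\delta$, which happens for large $N$ whenever $\bar\rho_t$ has unbounded support. Sparse regions of the ensemble thus have to be controlled.

\subsection{Statement of the main results}

Write $\langle x\rangle=1+|x|$ and $Q_k=k+[0,1)^d$ for $k\in\mathbb Z^d$. Put $\chi=1$ if $\vartheta=0$ and $\chi=2/3$ if $\vartheta=1$.

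\begin{aspt}\label{ass}
There are $\beta\in(0,\chi)$, $b,C_0>0$ and $\alpha_0\ge0$ such that
\[
C_0^{-1}\langle k\rangle^{-\alpha_0}\le e^{b|k|^\beta}\rho_0(Q_k)\le C_0\langle k\rangle^{\alpha_0},\qquad k\in\mathbb Z^d .
\]
\end{aspt}

No density is required, and $\rho_0$ need not be the law of $S_0$. Any Gaussian or compactly supported law satisfies the assumption after mixing with an arbitrarily small multiple of the density proportional to $e^{-|x|^{1/2}}$. The admissible laws are thus dense in total variation.

\begin{theorem}\label{thm:wp}
\textbf{Well-posedness of the mean field process.} Let $\M$ be Lipschitz, $h$ bounded and Lipschitz, $\epsilon>0$, $L<\infty$ and $\vartheta\in\{0,1\}$. Under Assumption \ref{ass}, equation \eqref{eq:MF} has exactly one solution on $[0,\infty)$. It is adapted to the filtration of $(\bar X_0,V,Z)$, so that $\bar\rho_t$ is the law of $\bar X_t$ given $\mathcal Z_t$.
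\end{theorem}

\begin{theorem}\label{thm:poc}
\textbf{Propagation of chaos without stopping.} Under the hypotheses of Theorem \ref{thm:wp}, for every $T>0$ and $p\in[1,2)$ there are $c,C,C_p>0$ such that for all $N\ge1$ and $u\ge1$,
\[
\PP\big(\mathcal D^N_p+\mathcal D^N_2>uN^{-p/2}\big)\le C_p\,e^{-(\log u)^c},\qquad
\E\,\mathcal D_2^N\le Ce^{-(\log N)^c}.
\]
In particular $\sqrt N\,\mathcal D^N_1$ is tight, and $N^{1-\eta}\mathcal D^N_2\to0$ in probability for every $\eta>0$.
\end{theorem}

The third result concerns the exact solution of \eqref{eq:fp}. As in \cite{PS21}, a solution of \eqref{eq:MF} is given, but the time horizon no longer depends on $N$.

\begin{theorem}\label{thm:exact}
\textbf{Exactly solved fixed point equation.} Let $\M$ and $h$ be Lipschitz, $L=\infty$, $\vartheta=0$ and $m\ge1$. Let $\bar X$ solve \eqref{eq:MF} up to a stopping time $\sigma\le T$ on $\Omega^0$. Suppose that for $t<\sigma$,
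\begin{equation}\label{eq:hyp}
\int e^{6|x|^2/\epsilon}\bar\rho_t(dx)\le m,\qquad |h(S_t)|\le m,\qquad G(\cdot,\bar\rho_t)\text{ is $m$-Lipschitz}.
\end{equation}
Then there are stopping times $\zeta^N\le\sigma$ with $\PP(\zeta^N<\sigma)\to0$, and $C$ independent of $N$, such that
\[
\E\Big[\frac1N\sum_{i=1}^N\sup_{t\le\zeta^N}|X^i_t-\bar X^i_t|^2\Big]\le\frac CN .
\]
If $\M,h$ are linear, $\rho_0$ is a nondegenerate Gaussian and $\epsilon\ge\epsilon_0(T,\M,h,\rho_0)$, then \eqref{eq:MF} has a solution on $[0,T]$ for which $\lim_{u\to\infty}\limsup_N\PP(\mathcal D^N_2>u/N)=0$.
\end{theorem}

For unbounded $h$, system \eqref{eq:N} is understood up to its explosion time, and $\mathcal D_2^N=\infty$ if it explodes by time $T$.

Theorems \ref{thm:wp} and \ref{thm:poc} answer the two questions of \cite{PS21} for all the signal and observation models considered there. They do so for finite $L$, with constants depending on $L$, and Assumption \ref{ass} excludes purely Gaussian initial laws. For nonlinear models Theorem \ref{thm:exact} is conditional on \eqref{eq:hyp}, and well-posedness for $L=\infty$ remains open.

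The first two theorems rest on a locality property. Divided by its tail profile, the law of the particles has no holes of more than polylogarithmic size. The gain at $x$ then depends essentially only on particles within a polylogarithmic distance, with a polylogarithmic Lipschitz constant. This holds in $L^p$ norms whose exponent $p$ grows with $|x|$. The resulting hierarchy of inequalities is closed by Ovsyannikov's method of moving weights, which is used for infinite systems of SDEs in \cite{CD21}.

Section \ref{sec:gain} collects the properties of the gain, and Section \ref{sec:N} treats the finite system. The theorems are proved in Section \ref{sec:poc}. The longer kernel estimates and the quoted results are in the appendices.

\section{Analytic properties of the gain}\label{sec:gain}

Unless stated otherwise, the hypotheses of Theorem \ref{thm:wp} are in force. Constants $C,c>0$ may depend on $d,\epsilon,L,T,\M,h,\rho_0$ and on fixed exponents. They do not depend on $N$, on $\mu$, or on the parameters $m,j$ below. We omit the subscript $\mu$ when it is clear, and define
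\[
\sP(x,dy)=\frac{g(x,y)\mu(dy)}{q(x)},\qquad \hat q(x)=\int e^{\epsilon-|x-y|}\mu(dy)\ge q(x),\qquad \ell=1+\log\frac{\hat q}{q}.
\]
Call $v:\R^d\to(0,\infty)$ \emph{moderate} if $v(x)\le C_1e^{C_1|x-y|^\beta}v(y)$ for some $C_1$ and all $x,y$. Part (iii) of the next lemma is a weighted form of a known covering argument; see \cite{DW80}, \cite{KMT13} and \cite[Lemma 3.1]{GS26}.

\begin{lemma}\label{lem:univ}
\textbf{Bounds for arbitrary measures.} For every probability measure $\mu$:
\begin{enumerate}
\item[(i)] $n\le C\hat q^{1/2}$ and $1/n\le C\hat q\,q^{-3/2}$;
\item[(ii)] $\int|y-x|^2\sT(x,dy)+|K(x,\mu)|^2+|\nabla K(x,\mu)|+|B(x,\mu)|^\chi\le C\ell(x)$;
\item[(iii)] $\int e^{\ell}v\,d\mu\le C\int v\,d\mu$ for moderate $v$, with $C$ depending on $v$ only through $C_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $q\ge c\mu(Q_k)$ on $Q_k$, and $\mu(Q_k)\le Ce^{|x-k|}\hat q(x)$ for all $x$. Hence
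\[
\int g(x,y)^{1/2}q(y)^{-1/2}\mu(dy)\le C\sum_k\mu(Q_k)^{1/2}\sup_{y\in Q_k}g(x,y)^{1/2}\le C\hat q(x)^{1/2},
\]
which bounds $n$. From $q(y)\le\hat q(y)\le e^{|x-y|}\hat q(x)$ we get $\sP q\le C\hat q^2/q$. By Jensen's inequality, $n=q\,\sP(q^{-1/2})\ge q(\sP q)^{-1/2}$, which completes (i). Together with the display, this gives
\[
\int e^{|x-y|^2/8\epsilon}\sT(x,dy)\le Ce^{3\ell(x)/2}.
\]
Now (ii) follows from Jensen's inequality, \eqref{eq:K} and $|r|\le(L+1)\epsilon\|h\|_\infty$. For (iii), use $\int_{Q_k}e^\ell v\,d\mu\le Cv(k)\hat q(k)$ and $\sum_kv(k)e^{-|k-y|}\le Cv(y)$.
\end{proof}

The next estimate treats empirical and mean field laws together. Let $\Psi_t$ be the flow of $\dot x=\M(x)$. For $t\le T$, both $\Psi_t$ and $\Psi_t^{-1}$ are $\kappa$-Lipschitz with $\kappa=e^{T\operatorname{Lip}\M}$. Fix $\gamma\in(\beta,\chi)$, put $\alpha=\alpha_0+d+1$, and let
\[
w(x)=c_w\langle x\rangle^{-\alpha}e^{b|x|^\beta},\qquad\text{with $c_w$ such that }\rho_0(w)=1 .
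\]
This weight is moderate and bounded away from zero, and $w(k)\rho_0(Q_k)\ge c\langle k\rangle^{-2\alpha}$.

The \emph{label space} $(I,\lambda)$ is either $\{1,\dots,N\}$ with the uniform law, or the probability space $\Omega^1$, in which case we set $N=\infty$. Given measurable $\xi:I\to\R^d$ and $D:I\to[0,\infty)$, put $\tilde\lambda=w(\xi)\lambda$. For $m\ge3$ we call $(\xi,D)$ \emph{$m$-regular} if
\begin{equation}\label{eq:reg}
\int e^{D^\gamma}d\tilde\lambda\le m,\qquad w(k)\Big(\lambda(\xi\in Q_k)+\frac1N\Big)\ge m^{-1}\langle k\rangle^{-3\alpha}\quad(k\in\mathbb Z^d).
\end{equation}
A \emph{configuration} at time $t\le T$ is a measurable $Y:I\to\R^d$ with $|Y-\Psi_t\xi|\le D$. Its law under $\lambda$ is $\mu_Y$. For integers $j\ge1$ define
\[
R=|\xi|+\kappa D,\qquad E_j=\{bR^\beta\le j\},\qquad p_j=8j^{1/4},\qquad [f]_j=\|f\one_{E_j}\|_{L^{p_j}(\tilde\lambda)} .
\]
Since $|\xi|^\beta\ge R^\beta-(\kappa D)^\beta$,
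\begin{equation}\label{eq:ring}
1/w(\xi)\le Cj^{\alpha/\beta}e^{-j+CD^\beta}\quad\text{on }E_{j+1}\setminus E_j .
\end{equation}
Finally let $j_m=\lceil(\log m)^{k_0}\rceil$. The large constant $k_0=k_0(L,\beta,\gamma)$ is fixed in Appendix \ref{app:kernel}.

\begin{lemma}\label{lem:lip}
\textbf{Lipschitz estimate.} Let $(\xi,D)$ be $m$-regular and let $Y^0,Y^1$ be configurations at the same time. For $j\ge j_m$,
\[
\big[G(Y^0,\mu_{Y^0})-G(Y^1,\mu_{Y^1})\big]_j\le Cj^{1/8}\sum_{l\ge0}e^{-3l/4}\,[Y^0-Y^1]_{j+l}.
\]
\end{lemma}

The proof is in Appendix \ref{app:lip}. For $L=\infty$ we use a different estimate, proved in Appendix \ref{app:exact}. Put $H_a(x)=\exp(a|x|^2/4\epsilon)$.

\begin{lemma}\label{lem:exact}
\textbf{Stability of the exact gain.} Let $L=\infty$, $\vartheta=0$, and let $h$ be Lipschitz, possibly unbounded. In this lemma $C$ may depend on $m$. If $\mu(H_{21})\le m$, then \eqref{eq:series} converges and $|G(0,\mu)|\le C$. Moreover, there is a family $\mathcal F_\mu$ of $2d+4$ locally Lipschitz functions with $|f|+|\nabla f|\le CH_4$ such that, whenever $\mu'(H_{21})\le m$,
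\begin{gather*}
|G(x,\mu')-G(x,\mu)|\le CH_5(x)\,\Delta(\mu,\mu'),\\
\Delta(\mu,\mu'):=|\mu(h)-\mu'(h)|+\max_{f\in\mathcal F_\mu}\sup_z\Big|\int g(z,y)f(y)(\mu-\mu')(dy)\Big| .
\end{gather*}
\end{lemma}

\section{Well-posedness of the $N$ particle system}\label{sec:N}

For $L<\infty$ and $\vartheta=0$, the following is \cite[Theorem 1.1]{PS21}.

\begin{lemma}
Let $\M$ be Lipschitz and $h$ bounded and Lipschitz. If $L<\infty$, or if $L=\infty$ and $\vartheta=0$, then \eqref{eq:N} has a unique global strong solution.
\end{lemma}

\begin{proof}
The matrix $\sT_{il}$ induced on the particles has smooth positive entries, and $\mathrm{Id}-\sT+\one\pi^\top$ is invertible. The coefficients are therefore locally Lipschitz for any Lipschitz $h$. At the particles $q\ge1/N$, so for $L<\infty$ Lemma \ref{lem:univ}(ii) shows that $G$ is bounded there.

For $L=\infty$ we use the standard cut argument for electrical networks. The numbers $c_{il}=\pi_i\sT_{il}$ are symmetric. Also $\pi_i\ge N^{-2}$, since the unnormalised weights $\sum_lg_{il}(q_iq_l)^{-1/2}$ are at least $1$ and sum to at most $N^2$. Suppose $\phi_i>\phi_l$, and sum \eqref{eq:fp} against $\pi$ over $A=\{a:\phi_a\ge\phi_i\}$. This gives
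\[
c_{il}(\phi_i-\phi_l)\le\sum_{a\in A,\,a'\notin A}c_{aa'}(\phi_a-\phi_{a'})\le2\epsilon\|h\|_\infty .
\]
So $\sT_{il}|r_l-r_i|\le CN^2$ for all $i,l$. Since $2\epsilon K(X^i,\rho^N)=\sum_l\sT_{il}(r_l-r_i)(X^l-\bar y)$, the coefficients have linear growth.
\end{proof}

\section{Propagation of chaos}\label{sec:poc}

We regard processes as functions of a sample point and a label. The sample space, with law $\PP$, is $\Omega^0$ if $N=\infty$ and the whole probability space if $N<\infty$. Let $\xi$ and $V$ be the initial position and the Wiener process of the label. Then $\tilde{\mathbb Q}=w(\xi)\,\PP\otimes\lambda$ is a probability measure. Its density is known at time zero, so $V$ and $W$ remain Wiener processes under it. We write $\tilde\E$ and $\|\cdot\|_p$ for its expectation and norms, and consider processes
\begin{equation}\label{eq:Y}
dY_t=\M(Y_t)dt+dV_t+K_t\,dZ_t+B_t\,dt,\qquad Y_0=\xi,\qquad D^Y_t=\sup_{s\le t}|Y_s-\Psi_s\xi| .
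\end{equation}

\subsection{Intermediate results}

\begin{lemma}\label{lem:apriori}
Suppose that $(K_t,B_t)=G(\hat Y_t,\mu_{\hat Y_t})$ in \eqref{eq:Y}, where $\hat Y$ is progressive and $|\hat Y_t-\Psi_t\xi|\le D^Y_t$. Then for $t\le T$ and $p\ge2$,
\begin{equation}\label{eq:apriori}
\tilde\E\exp\big(c(D_T^Y)^\chi\big)\le C,\qquad \|K_t\|_p^2+\|B_t\|_p^\chi\le Cp .
\end{equation}
\end{lemma}

\begin{proof}
Write $D=D^Y_T$ and $\ell_t=\ell_{\mu_{\hat Y_t}}(\hat Y_t)$. Let $v=1$, or $v=w\wedge n$ with $n\ge1$. Let $\E_v$ denote expectation under $v(\xi)\PP\otimes\lambda/\rho_0(v)$. The weights $v_t=v\circ\Psi_t^{-1}$ are moderate uniformly in $n$ and $t$. The ratio $v_t(\hat Y_t)/v(\xi)$ and its inverse are at most $Ce^{C_2D^\beta}$, where we may take $C_2=0$ if $v=1$.

Put $A=\E_ve^{C_2D^\beta}$ and suppose $A<\infty$. Lemma \ref{lem:univ}(iii) with weight $v_t$ gives $\E_ve^{\ell_t-C_2D^\beta}\le CA$. By Cauchy--Schwarz, $\E_ve^{\ell_t/2}\le CA$, and hence
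\[
(\E_v\ell_t^p)^{1/p}\le C(p+\log A).
\]
Gronwall's lemma gives $D\le\kappa\sup_t|V_t+\int_0^tK_sdZ_s+\int_0^tB_sds|$. Since $h(S)$ is bounded, Lemma \ref{lem:univ}(ii) and \eqref{eq:bdg} yield $(\E_vD^p)^{1/p}\le C(p+\log A)^{1/\chi}$. By Markov's inequality, the event $\{D^\chi>C_3(p+\log A)\}$ has probability at most $e^{-p}$ for all $p\ge2$. As $\beta<\chi$, it follows that
\[
A\le C\,\E_v\exp(D^\chi/2C_3)\le CA^{1/2}.
\]
Thus $A\le C$. For $v=1$ we have $A=1$, so the argument applies and $\E_1\exp(D^\chi/2C_3)<\infty$. Hence $A<\infty$ for each bounded weight $w\wedge n$. Let $n\to\infty$ and use monotone convergence.
\end{proof}

Now let $Y^0,Y^1$ be of the form \eqref{eq:Y}, with coefficients $(K^\iota_t,B^\iota_t)$, $\iota=0,1$, and let both satisfy \eqref{eq:apriori}. Put $D_t=D^{Y^0}_t\vee D^{Y^1}_t$, and let $E_j(t)$ be the sets $E_j$ for $(\xi,D_t)$. Set $\tau_m=0$ if the second condition in \eqref{eq:reg} fails, and otherwise
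\[
\tau_m=T\wedge\inf\Big\{t:\int e^{D_t^\gamma}d\tilde\lambda\ge m\Big\}.
\]
Then $(\xi,D_t)$ is $m$-regular for $t<\tau_m$. We claim that, uniformly in $N$,
\begin{equation}\label{eq:tau}
\PP(\tau_m<T)\le C/m .
\end{equation}
The first condition in \eqref{eq:reg} is handled by \eqref{eq:apriori} and Markov's inequality. The second holds for $N=\infty$ once $m\ge C$. For $N<\infty$, the binomial number $N_k$ of initial points in $Q_k$ satisfies $\E[N/(N_k+1)]\le1/\rho_0(Q_k)$. The condition therefore fails at $k$ with probability at most $C\langle k\rangle^{-\alpha}/m$, and this is summable in $k$.

\begin{lemma}\label{lem:comp}
Let $\tau\le\tau_m$ be a stopping time not depending on the label, and put
\[
\mathcal E_t=\sum_{\iota=0,1}\big|(K^\iota_t,B^\iota_t)-G(Y^\iota_t,\mu_{Y^\iota_t})\big| .
\]
Let $0\le a<a'<3/4$ and $\eta\ge0$. If $\|\mathcal E_t\one_{E_j(t)}\one_{t<\tau}\|_{p_j}\le\eta e^{aj}$ for all $t\le T$ and $j\ge j_m$, then
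\[
\Big\|\one_{E_j(\tau)}\sup_{t\le\tau}|Y^0_t-Y^1_t|\Big\|_{p_j}\le C\eta e^{a'j},\qquad j\ge j_m .
\]
\end{lemma}

\begin{proof}
Let $\sigma_j=\inf\{t:b(|\xi|+\kappa D_t)^\beta>j\}$ and
\[
u_j(t)=\Big\|\sup_{s\le t\wedge\tau\wedge\sigma_j}|Y^0_s-Y^1_s|\Big\|_{p_j}\le Cj^{1/\beta}.
\]
Since $D_t$ is nondecreasing, $\{t<\sigma_j\}\subset E_j(t)\subset\{t\le\sigma_j\}$. Since $p_j\le p_{j+l}$, the $L^{p_j}(\PP)$ norm of $[Y^0_s-Y^1_s]_{j+l}\one_{s<\tau}$ is at most $u_{j+l}(s)$. Subtract the two equations and apply \eqref{eq:bdg} and Lemma \ref{lem:lip}. For $j\ge j_m$ this gives
\[
u_j(t)^2\le Cp_j\eta^2e^{2aj}+Cj^{1/2}\int_0^t\Big(\sum_{l\ge0}e^{-3l/4}u_{j+l}(s)\Big)^2ds .
\]
Let $a(t)$ increase linearly on $[0,T]$ from $(a+a')/2$ to $a'$. The function $U(t)=\sup_{j\ge j_m}e^{-2a(t)j}u_j(t)^2$ is bounded, and the integrand above is at most $Ce^{2a(s)j}U(s)$. Using $j^{1/2}e^{-c(t-s)j}\le C(t-s)^{-1/2}$, we obtain
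\[
U(t)\le C\eta^2+C\int_0^t(t-s)^{-1/2}U(s)\,ds .
\]
Inserting this inequality into itself once gives $U(t)\le C\eta^2+C\int_0^tU(s)ds$. Hence $U\le C\eta^2$.
\end{proof}

The last ingredient is a law of large numbers, proved in Appendix \ref{app:lln}.

\begin{lemma}\label{lem:lln}
Let $\bar X$ solve \eqref{eq:MF}, and let $\bar\tau_m$ be the time $\tau_m$ for $N=\infty$ and $Y^0=Y^1=\bar X$. For $N<\infty$ take $Y^0=(X^i)_i$, $Y^1=(\bar X^i)_i$ and $\tau=\tau_m\wedge\bar\tau_m$. Then for every $a>1/2$,
\[
\|\mathcal E_t\one_{E_j(t)}\one_{t<\tau}\|_{p_j}\le C_aN^{-1/2}e^{aj},\qquad t\le T,\ j\ge j_m .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:wp}}

Take $N=\infty$. It suffices to work on $[0,T]$. Any two solutions satisfy \eqref{eq:apriori} and have $\mathcal E=0$. They coincide by Lemma \ref{lem:comp} and \eqref{eq:tau}, on letting $j\to\infty$ and then $m\to\infty$.

For existence, let $t_n=\lfloor nt\rfloor/n$. Define $Y^n$ step by step through \eqref{eq:Y}, with
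\[
(K_t,B_t)=G(\hat Y^n_t,\mu_{\hat Y^n_t}),\qquad \hat Y^n_t=\Psi_t\xi+Y^n_{t_n}-\Psi_{t_n}\xi .
\]
These coefficients are known at time $t_n$, and they are square integrable by Lemma \ref{lem:univ} with $v=1$. Lemma \ref{lem:apriori} applies. As $Y^n_t-\hat Y^n_t$ is the increment of $Y^n-\Psi\xi$ over $[t_n,t]$, we get $\|Y^n_t-\hat Y^n_t\|_p\le Cp^{3/2}n^{-1/2}$.

For $n'\ge n$, Lemma \ref{lem:lip} then shows that the pair $Y^n,Y^{n'}$ satisfies the hypothesis of Lemma \ref{lem:comp} with $\tau=\tau_m$, $a=1/2$ and $\eta=Cn^{-1/2}$. By \eqref{eq:apriori}, $\tilde{\mathbb Q}(E_j(T)^c)\to0$ as $j\to\infty$, uniformly in $n,n'$. Together with \eqref{eq:tau}, this shows that $Y^n$ is Cauchy in $\tilde{\mathbb Q}$-probability for the uniform norm. The limit $\bar X$ is continuous and adapted to the filtration of $(\xi,V,Z)$. By Fatou's lemma it satisfies the first bound in \eqref{eq:apriori}. Hence $\|\hat Y^n_t-\bar X_t\|_p$ is at most $Cp^{3/2}$ and tends to zero for each $p$.

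Apply Lemma \ref{lem:lip} to $\hat Y^n_t$ and $\bar X_t$, with $D=D^{Y^n}_T\vee D^{\bar X}_T$. The pair $(\xi,D)$ is $m$-regular outside an event of probability $C/m$. The right-hand side of the lemma tends to zero in $L^{p_j}(\PP)$, by dominated convergence in $l$. Since $m$ and $j$ are arbitrarily large, $G(\hat Y^n_t,\mu_{\hat Y^n_t})\to G(\bar X_t,\mu_{\bar X_t})$ in probability. By \eqref{eq:apriori} the convergence also holds in $L^2(dt\otimes\tilde{\mathbb Q})$, so we may pass to the limit in \eqref{eq:Y}. As $\tilde{\mathbb Q}$ is equivalent to $\PP\otimes\lambda$, the process $\bar X$ solves \eqref{eq:MF}. \qed

\subsection{Proof of Theorem \ref{thm:poc}}

We use the setting of Lemma \ref{lem:lln}. Lemma \ref{lem:apriori} applies to $(X^i)_i$. The bounds for $(\bar X^i)_i$ follow from its case $N=\infty$, because the laws agree. Let $\delta_*=\sup_{t\le\tau}|X^i_t-\bar X^i_t|$ and choose $a'\in(\frac12,\frac34\wedge\frac1p)$. Lemmas \ref{lem:comp} and \ref{lem:lln} give
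\[
\|\one_{E_j(\tau)}\delta_*\|_{4}\le C_pN^{-1/2}e^{a'j},\qquad j\ge j_m .
\]
On $E_j(\tau)$ we have $\delta_*\le Cj^{1/\beta}$, so $\delta_*^p+\delta_*^2\le Cj^{1/\beta}\delta_*^p$. Split the space into $E_{j_m}(\tau)$ and the sets $E_{j+1}(\tau)\setminus E_j(\tau)$, $j\ge j_m$. By \eqref{eq:ring}, Cauchy--Schwarz and \eqref{eq:apriori},
\begin{align*}
\E\frac1N\sum_i(\delta_*^p+\delta_*^2)=\tilde\E\,\frac{\delta_*^p+\delta_*^2}{w(\xi)}
&\le C_pN^{-p/2}\Big(j_m^{1/\beta}e^{pa'j_m}+\sum_{j\ge j_m}j^{(\alpha+1)/\beta}e^{(pa'-1)j}\Big)\\
&\le C_pe^{j_m}N^{-p/2}.
\end{align*}
By \eqref{eq:tau} and Markov's inequality,
\[
\PP\big(\mathcal D^N_p+\mathcal D^N_2>uN^{-p/2}\big)\le C/m+C_p\,u^{-1}\exp\big((\log m)^{k_0}\big).
\]
For large $u$ choose $m$ with $(\log m)^{k_0}=(\log u)^{1/2}$. This proves the first assertion with $c=1/(2k_0)$. For the second, take $p=1$ and $u=N^{1/4}$, and note that $\E(\mathcal D^N_2)^2\le C$ by \eqref{eq:apriori}. Cauchy--Schwarz then gives the claim with a smaller $c$. \qed

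\subsection{Proof of Theorem \ref{thm:exact}}

Here constants may depend on $m$. We may assume $\PP(\sigma>0)>0$, so that $\rho_0(H_{24})\le m$. Put $\delta^i_t=|X^i_t-\bar X^i_t|$ and
\[
\zeta^N=\sigma\wedge\inf\big\{t:\max_i\delta^i_t\ge1\ \text{ or }\ \bar\rho^N_t(H_{22})\ge m+1\big\}.
\]
The particles do not explode up to this time. For $t<\zeta^N$ we have $\rho^N_t(H_{21})\le C$, so Lemma \ref{lem:exact} gives
\begin{align*}
|G(X^i_t,\rho^N_t)-G(\bar X^i_t,\bar\rho_t)|&\le m\delta^i_t+CH_5(X^i_t)\Delta(\bar\rho_t,\rho^N_t),\\
\Delta(\bar\rho_t,\rho^N_t)-\Delta(\bar\rho_t,\bar\rho^N_t)&\le\frac CN\sum_iH_5(\bar X^i_t)\delta^i_t\le C\Big(\frac1N\sum_i(\delta^i_t)^4\Big)^{1/4}.
\end{align*}
In the reproducing kernel Hilbert space of $g$, each $g(\cdot,y)$ has norm one, and the norm dominates the supremum norm. Given $\omega^0$, each term of $\Delta(\bar\rho_t,\bar\rho^N_t)$ is thus at most the norm of an average of $N$ centred i.i.d.\ Hilbert space variables. Their fourth moments are at most $C\bar\rho_t(H_{16})$. Expanding the fourth power gives $\E[\Delta(\bar\rho_t,\bar\rho^N_t)^4\one_{t<\sigma}]\le CN^{-2}$. Since $\rho^N_t(H_5^4)\le C$ for $t<\zeta^N$, inequality \eqref{eq:bdg} and Gronwall's lemma yield
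\[
\E\frac1N\sum_i\sup_{t\le\zeta^N}(\delta^i_t)^4\le CN^{-2}.
\]
This implies the mean square bound, and also $\PP(\max_i\delta^i_{\zeta^N}\ge1)\le C/N$.

Before $\sigma$ the coefficients of \eqref{eq:MF} have linear growth, so the It\^o coefficients of $H_{11}(\bar X_t)$ are bounded by $CH_{12}(\bar X_t)$. By \eqref{eq:hyp} and \eqref{eq:bdg}, $\E\sup_{t\le\sigma}H_{22}(\bar X_t)<\infty$. The strong law in $C[0,T]$, applied given $\omega^0$, shows that $\sup_{t<\sigma}|\bar\rho^N_t(H_{22})-\bar\rho_t(H_{22})|\to0$ almost surely. Hence $\PP(\zeta^N<\sigma)\to0$.

Finally let $\M(x)=Ax$ and $h(x)=h_0\cdot x$. For $\mu=\mathcal N(x_0,\Sigma)$ put $\Pi=\Sigma^{-1}-\frac12(\Sigma+2\epsilon\,\mathrm{Id})^{-1}$. Then $\sT_\mu(x,\cdot)$ is Gaussian with mean $x_0+(\mathrm{Id}+2\epsilon\Pi)^{-1}(x-x_0)$. Summing \eqref{eq:series} gives the constant gain
\[
K=\tfrac12\big(\Pi^{-1}+(\Pi+\mathrm{Id}/2\epsilon)^{-1}\big)h_0 .
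\]
So \eqref{eq:MF} has a conditionally Gaussian solution as long as
\[
\dot\Sigma=A\Sigma+\Sigma A^\top+\mathrm{Id}-\tfrac12\big(Kh_0^\top\Sigma+\Sigma h_0K^\top\big)
\]
has a positive definite one. As $\epsilon\to\infty$, $K\to\Sigma h_0$ locally uniformly on positive definite matrices. The limit equation is the Kalman--Bucy Riccati equation, whose solution is global and positive definite. For large $\epsilon$, therefore, $\Sigma_t$ exists on $[0,T]$ and has eigenvalues below $\epsilon/13$. Then $\bar\rho_t(H_{24})+|h(S_t)|$ is finite and continuous in $t$. Let $\sigma$ be the first time it is at least $m$, capped at $T$. For large $m$ condition \eqref{eq:hyp} holds, and $\PP(\sigma<T)\to0$ as $m\to\infty$. The last assertion follows. \qed

\appendix

\section{Kernel estimates for regular configurations}\label{app:kernel}

Let $(\xi,D)$ be $m$-regular. Put $w_t=w\circ\Psi_t^{-1}$ and
\[
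\Lambda(x)=\log^{2/\gamma}(m+|x|),\qquad\Lambda_i=\log^{2/\gamma}(m+R(i)),\quad i\in I .
\]
For a configuration $Y$ at time $t$ we have $\Lambda(Y(i))\le C\Lambda_i$ and $w_t(Y)\le Ce^{CD^\beta}w(\xi)$.

\begin{lemma}\label{lem:floor}
Let $\mu=\mu_Y$. Let $x,y$ be arbitrary if $N=\infty$, and points of $Y(I)$ if $N<\infty$. Then
\begin{gather}
e^{-C\Lambda(x)}\le w_t(x)q(x)\le w_t(x)\hat q(x)\le Cm,\qquad\text{so that }\ \ell(x)\le C\Lambda(x),\label{eq:floor}\\
\frac{g(x,y)}{q(x)}+\frac{g(x,y)}{n(x)q(y)^{1/2}}\le e^{C\Lambda(x)}g(x,y)^{1/2}w_t(y).\label{eq:dens}
\end{gather}
\end{lemma}

\begin{proof}
Since $w_t$ is moderate, $w_t(x)\hat q(x)\le C\mu(w_t)\le C\int e^{CD^\beta}d\tilde\lambda\le Cm$.

For the lower bound, let $\Psi_t^{-1}x\in Q_k$ and $z=m^{-1}\langle k\rangle^{-3\alpha}\ge e^{-C\Lambda(x)}$. Note that $w_t(x)\ge cw(k)$. If $w(k)/N\ge z/2$, use $q(x)\ge1/N$. Otherwise \eqref{eq:reg} gives $\tilde\lambda(\xi\in Q_k)\ge cz$. By Markov's inequality, labels with $\xi\in Q_k$ and $D^\gamma\le\log(2m/cz)$ have $\tilde\lambda$-mass at least $cz/2$. Their $\lambda$-mass is then at least $c'z/w(k)$. They satisfy $|Y-x|\le D+\kappa\sqrt d\le C\Lambda(x)^{1/2}$, which proves \eqref{eq:floor}.

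Lemma \ref{lem:univ}(i) now gives $1/n(x)\le e^{C\Lambda(x)}w_t(x)^{1/2}$. To obtain \eqref{eq:dens}, use $\Lambda(y)\le C\Lambda(x)+C|x-y|$ and $w_t(x)\le Ce^{C|x-y|}w_t(y)$, and absorb $e^{C|x-y|}$ into one factor $g^{1/2}$.
\end{proof}

Let $Y^0,Y^1$ be configurations at time $t$, possibly equal. We lift their kernels $\sP$ and $\sT$ to the labels, replacing $x$, $y$, $\mu(dy)$ by $Y^\iota(i)$, $Y^\iota(i')$, $\lambda(di')$. Let $\Gamma$ be any of these four kernels and $Y$ its configuration. Put $\Gamma_i=\Gamma(i,\cdot)$ and $J(i')=|Y(i')-Y(i)|+D(i')$. By \eqref{eq:dens} and \eqref{eq:reg},
\begin{equation}\label{eq:Gamma}
\Big\|\frac{d\Gamma_i}{d\tilde\lambda}\Big\|_{L^2(\tilde\lambda)}+\int e^{J^\gamma/2}d\Gamma_i\le e^{C\Lambda_i},\qquad\text{hence}\quad\|J\|_{L^6(\Gamma_i)}\le C\Lambda_i^{1/\gamma}.
\end{equation}
Define the sublinear operator
\[
\A f(i)=\Lambda_i\Big(|f(i)|+\sum_\Gamma\|f\|_{L^2(\Gamma_i)}\Big).
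\]
We write $f\preceq f'$ if $|f|\le C\A^\nu f'$ for an integer $\nu$ depending only on $L$ and $\gamma$. The class of $f$ with $f\preceq f'$ is closed under sums, multiplication by fixed powers of $\Lambda_i$, and taking $L^2(\Gamma_i)$ norms.

Let $\nu$ be the largest power needed for the pointwise bounds in Appendices \ref{app:lip} and \ref{app:lln}; those bounds do not involve $k_0$. We fix $k_0$ so large that $\varrho=2/(\gamma k_0)$ satisfies $\nu\varrho\le1/8$ and $\varrho<\gamma(1/\beta-1)$. For $j\ge j_m$ we then have
\begin{equation}\label{eq:rho}
\log m\le j^\varrho,\qquad\Lambda_i\le Cj^\varrho\ \text{ on }E_j,\qquad[1]_j\le m^{1/p_j}\le C .
\end{equation}

\begin{lemma}\label{lem:A}
For $j\ge j_m$, $\ [\A^\nu f]_j\le Cj^{1/8}\sum_{l\ge0}e^{-2l}[f]_{j+l}$.
\end{lemma}

\begin{proof}
Let $i\in E_j$. Since $|\xi(i')-\xi(i)|\le\kappa(J(i')+D(i))$, we have $R(i')\le R(i)+2\kappa J(i')$. For $l\ge1$ and $i'\notin E_{j+l}$ this forces
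\[
J(i')\ge c\big((j+l)^{1/\beta}-j^{1/\beta}\big)\ge c'\big(j^{1/\beta-1}+l^{1/\beta}\big).
\]
By \eqref{eq:Gamma}, the choice of $\varrho$, and $\gamma>\beta$,
\[
\Gamma_i(E_{j+l}^c)\le\exp\big(Cj^\varrho-cj^{\gamma(1/\beta-1)}-cl^{\gamma/\beta}\big)\le Ce^{-12l}.
\]
For $k\ge j$, Cauchy--Schwarz and \eqref{eq:Gamma} give
\[
\|f\one_{E_k}\|_{L^4(\Gamma_i)}\le\|f\one_{E_k}\|_{L^{p_k/2}(\Gamma_i)}\le e^{C\Lambda_i/p_k}[f]_k\le C[f]_k .
\]
This is the step that requires growing exponents. Split $f$ over $E_{j+1}$ and the sets $E_{j+l+1}\setminus E_{j+l}$, $l\ge1$. H\"older's inequality yields $\|f\|_{L^2(\Gamma_i)}\le C\sum_{l\ge0}e^{-3l}[f]_{j+l+1}$. By \eqref{eq:rho},
\[
[\A f]_j\le Cj^\varrho\sum_{l\ge0}e^{-3l}[f]_{j+l}.
\]
Iterate $\nu$ times, using $(j+l)^\varrho\le j^\varrho(1+l)$, and absorb the resulting polynomial in $l$ into a factor $e^{l}$.
\end{proof}

\section{Proof of Lemma \ref{lem:lip}}\label{app:lip}

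Let $\delta=|Y^0-Y^1|\le2D$. A superscript $\iota$ marks a quantity computed from $\mu_{Y^\iota}$ at the point $Y^\iota(i)$.

We use an elementary comparison. Let $\Gamma^\iota=e^{f_\iota}\lambda/z_\iota$ be probability measures, $\bar\Gamma=\Gamma^0+\Gamma^1$ and $u\ge|f_0-f_1|$. Then
\begin{equation}\label{eq:two}
|\log z_0-\log z_1|\le\bar\Gamma(u),\qquad|\Gamma^0-\Gamma^1|\le\big(u+\bar\Gamma(u)\big)\bar\Gamma .
\end{equation}
The first bound is Jensen's inequality applied to $z_1/z_0=\Gamma^0(e^{f_1-f_0})$, and to the same identity with the indices exchanged. The second follows from $|x-y|\le(x+y)|\log x-\log y|$.

\emph{The density estimate.} Suppose $\delta(i)\le1$ and put $\bar J(i')=1+\sum_\iota|Y^\iota(i')-Y^\iota(i)|$. Then $\bar J\le2+2J$ for either configuration. So $\|\bar J\|_{L^6(\Gamma_i)}\le C\Lambda_i^{1/\gamma}$ for all four kernels. The two values of $\log g(Y^\iota(i),Y^\iota(i'))$ differ by at most $C\bar J(i')(\delta(i)+\delta(i'))$. Applying \eqref{eq:two} to the kernels $\sP^\iota_i$ gives
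\[
v:=|\log q^0-\log q^1|\preceq\delta\quad\text{on }\{\delta\le1\}.
\]
On $\{\delta>1\}$, \eqref{eq:floor} and the moderateness of $w_t$ give $v\le C\Lambda_i\delta$. So $v\preceq\delta$ everywhere.

\emph{The Markov kernel.} Apply \eqref{eq:two} to $\sT^\iota_i$ with $u(i')=C\bar J(i')(\delta(i)+\delta(i'))+v(i')$. By Cauchy--Schwarz,
\begin{equation}\label{eq:TV}
\int\bar J^2\,d|\sT^0_i-\sT^1_i|\preceq\delta\quad\text{on }\{\delta\le1\}.
\end{equation}
Let $h_l^\iota=(\sT^\iota)^lh^\iota$. These functions are bounded, and $h^0_{l+1}-h^1_{l+1}=\sT^0(h^0_l-h^1_l)+(\sT^0-\sT^1)h^1_l$. Induction gives $h^0_l-h^1_l\preceq\delta$ for $l<L$, the bound being trivial on $\{\delta>1\}$. Hence $r^0-r^1\preceq\delta$.

\emph{The coefficients.} By \eqref{eq:K}, $K$ and $\nabla K$ are polynomials in the moments
\begin{equation}\label{eq:mom}
\int(y-x)^{\mathbf a}\,\sT(x,dy),\qquad\int(y-x)^{\mathbf a}r(y)\,\sT(x,dy),\qquad|\mathbf a|\le2 .
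\end{equation}
These moments are bounded by $C\Lambda_i$, by Lemma \ref{lem:univ}(ii) and \eqref{eq:floor}. For the two configurations, the integrands are bounded by $C\bar J^2$ and differ by at most $C\bar J^2(\delta(i)+\delta(i')+|r^0-r^1|(i'))$. The differences of the moments are therefore $\preceq\delta$, by \eqref{eq:TV} on $\{\delta\le1\}$ and trivially elsewhere. Taking account of the term $\mu(h)$ in $B$, we arrive at
\[
|G^0-G^1|\le C\A^\nu\delta+C\Lambda_i\,\lambda(\delta).
\]
Lemma \ref{lem:A} bounds the first term. For the second, $\lambda(\delta\one_{E_j})\le\|\delta\one_{E_j}\|_{L^{p_j}(\lambda)}\le C[\delta]_j$, because $w\ge c$. For $k\ge j$, \eqref{eq:ring}, H\"older's inequality and \eqref{eq:rho} give
\[
\lambda(\delta\one_{E_{k+1}\setminus E_k})\le Cm\,k^{\alpha/\beta}e^{-k}[\delta]_{k+1}\le Ce^{-3k/4}[\delta]_{k+1}.
\]
Thus $\lambda(\delta)\le C\sum_{l\ge0}e^{-3l/4}[\delta]_{j+l}$, and \eqref{eq:rho} completes the proof. \qed

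\section{Proof of Lemma \ref{lem:lln}}\label{app:lln}

Fix $t$ and write $Y_i=\bar X^i_t$, $\mu=\bar\rho_t$ and $\mu'=\bar\rho^N_t$. Primes refer to $\mu'$, and $\A$ is built from the configuration $(Y_i)_i$. We have $\mathcal E_t=|G(Y_i,\mu')-G(Y_i,\mu)|$. On $\{t<\bar\tau_m\}$, Lemma \ref{lem:floor} holds for $\mu$ at all points. On $\{t<\tau\}$ it also holds for $\mu'$ at the points $Y_i$.

Let $F(x,y)$ range over the functions $(y-x)^{\mathbf a}f(y)$ with $|\mathbf a|\le2$ and $f\in\{1,r,h,\sT h,\dots,\sT^{L-1}h\}$. Write $\sT F(x)=\int F(x,y)\sT(x,dy)$. Let $\varphi(x,y)$ range over
\[
h(y)-\mu(h),\qquad\frac{g(x,y)}{q(x)}-1,\qquad\varphi_F(x,y)=\frac{g(x,y)\big(F(x,y)-\sT F(x)\big)}{n(x)q(y)^{1/2}} .
\]
These finitely many functions depend on $\omega^0$ only. On $\{t<\bar\tau_m\}$, Lemmas \ref{lem:univ}(ii) and \ref{lem:floor} give
\begin{equation}\label{eq:phi}
\int\varphi(x,\cdot)d\mu=0,\qquad\int|\varphi(x,\cdot)|d\mu\le C\Lambda(x),\qquad|\varphi(x,y)|\le e^{C\Lambda(x)}w_t(x).
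\end{equation}

Now work on $\{t<\tau\}$. By Lemma \ref{lem:univ}(i) and \eqref{eq:floor}, $n/n'\le e^{C_4\Lambda}$ at the points $Y_i$. Put
\[
\Xi(i)=e^{C_4\Lambda(Y_i)}\sum_\varphi\Big|\int\varphi(Y_i,y)\mu'(dy)\Big| .
\]
The identity $q'^{-1/2}=q^{-1/2}+q'^{-1/2}(1-\sqrt{q'/q})$ gives
\[
|\sT'F-\sT F|(x)\le\frac{n(x)}{n'(x)}\Big|\int\varphi_F(x,\cdot)d\mu'\Big|+\int|F(x,y)-\sT F(x)|\,\Big|\frac{q'(y)}{q(y)}-1\Big|\,\sT'(x,dy).
\]
By Cauchy--Schwarz and \eqref{eq:Gamma}, $(\sT'F-\sT F)(Y_i)\preceq\Xi$. Next,
\[
\sT'^{\,l+1}h-\sT^{l+1}h=\sT'(\sT'^{\,l}h-\sT^lh)+(\sT'-\sT)\sT^lh ,
\]
so induction gives $(r'-r)(Y_i)\preceq\Xi$. The differences of the moments \eqref{eq:mom} are then $\preceq\Xi$, as is $\mu'(h)-\mu(h)$. Hence $\mathcal E_t\le C\A^\nu\Xi$.

Let $k\ge j_m$ and $z_k=(e^k/N)^{1/2}$. The event $\{t<\tau\}\cap E_k(t)$ is contained in
\[
\{t<\bar\tau_m,\ b|\Psi_t^{-1}Y_i|^\beta\le k\},
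\]
on which $w_t(Y_i)\le Ce^k$ and $\Lambda(Y_i)\le Ck^\varrho$. This larger event and the weight $w(X^i_0)$ are determined by $\omega^0$ and the $i$th copy of $\Omega^1$. Given these, the $Y_l$ with $l\ne i$ are independent with law $\mu$. By \eqref{eq:phi}, each $\varphi(Y_i,Y_l)$ is then centred, and both its absolute value and its variance are at most $e^{k+Ck^\varrho}$. The term $l=i$ contributes at most $e^{Ck^\varrho}z_k^2$ to the average. Inequality \eqref{eq:bern} therefore gives
\[
\|\Xi\one_{E_k(t)}\one_{t<\tau}\|_{p_k}\le e^{Ck^\varrho}(z_k+z_k^2).
\]
By Lemma \ref{lem:A} and $p_j\le p_{j+l}$,
\[
\|\mathcal E_t\one_{E_j(t)}\one_{t<\tau}\|_{p_j}\le Cj^{1/8}\sum_{l\ge0}e^{-2l+C(j+l)^\varrho}(z_{j+l}+z_{j+l}^2)\le e^{Cj^\varrho}(z_j+z_j^2).
\]
If $z_j>1$, we use instead $\mathcal E_t\le C\Lambda_i^{3/2}$, which follows from Lemma \ref{lem:univ}(ii) and \eqref{eq:floor}. In both cases the norm is at most $e^{Cj^\varrho}z_j\le C_aN^{-1/2}e^{aj}$. \qed

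\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

Lyapunov functions were applied to $\sT_\mu$ in \cite[Proposition 4.2]{TMM20}, for perturbed Gaussian densities. The version here also covers empirical measures.

Jensen's inequality gives $q\ge c/H_2$. As $q\le1$, it follows that $q\le n\le C$ and
\[
c\,g(x,y)\mu(dy)\le\sT(x,dy)\le CH_2(x)H_1(y)\mu(dy).
\]
Thus $\sT H_{20}\le CH_2$. By Jensen's inequality again,
\[
\sT H_a\le CH_{a/10}\le\tfrac12H_a+C,\qquad\tfrac12\le a\le20 .
\]
Since $\mu$ gives mass at least $1/2$ to a centred ball of radius $C$, the lower bound on $\sT$ is a minorisation on every ball, uniformly in $\mu$. So \eqref{eq:harris} holds with $H=H_a$. The same is true for $\mu'$, whose quantities we mark by primes.

Taking $a=1/2$ shows that \eqref{eq:series} converges, solves \eqref{eq:fp}, and satisfies $|\phi|\le CH_{1/2}$. Since $2\epsilon\nabla\sT\phi$ is the covariance of $y$ and $\phi$ under $\sT$, equation \eqref{eq:fp} gives $|\nabla\phi|\le CH_{1/2}$. So each $f\in\{1,\phi,r,y_k,y_kr:k\le d\}$ satisfies $|f|+|\nabla f|\le CH_1$, and $|G(\cdot,\mu)|\le CH_1$. Let $\mathcal F_\mu$ consist of the constant $1$ and the functions $fq^{-1/2}$. They obey the stated bound because $|\nabla q^{-1/2}|\le CH_3$.

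Write $\Delta=\Delta(\mu,\mu')$. We have $|q-q'|\le\Delta$, so $|q^{-1/2}-q'^{-1/2}|\le CH_3\Delta$. For $f$ as above,
\[
|n\sT f-n'\sT'f|\le\Delta+C\mu'(H_4)\Delta\le C\Delta .
\]
The case $f=1$ gives $|n-n'|\le C\Delta$, and therefore $|\sT f-\sT'f|\le CH_3\Delta$. The function $\psi=\phi'-\phi$ satisfies $\psi-\sT'\psi=(\sT'-\sT)\phi+\text{const}$. Iterating and using \eqref{eq:harris} with $H=H_3$ gives $|\psi-\pi'(\psi)|\le CH_3\Delta$. Finally,
\[
2\epsilon(K'-K)=\operatorname{Cov}_{\sT'}(y,\psi)+\operatorname{Cov}_{\sT'}(y,r)-\operatorname{Cov}_{\sT}(y,r),
\]
so $|K'-K|\le CH_4\Delta$. As $h$ has linear growth, $|B'-B|\le CH_5\Delta$. \qed

\section{Quoted results}

\emph{Martingale inequality} \cite{CK91}. For a progressive $\R^d$-valued process $f$ and $p\ge2$, with $C$ depending only on $d$,
\begin{equation}\label{eq:bdg}
\Big\|\sup_{s\le t}\Big|\int_0^sf\,dW\Big|\Big\|_{L^p}^2\le Cp\int_0^t\|f_s\|_{L^p}^2\,ds .
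\end{equation}

\emph{Bernstein's inequality in moment form.} For at most $N$ independent centred variables with $|\varphi_l|\le A$ and $\E\varphi_l^2\le A$, and for $p\ge2$,
\begin{equation}\label{eq:bern}
\Big\|\frac1N\sum_l\varphi_l\Big\|_{L^p}\le Cp\Big(\sqrt{A/N}+A/N\Big).
\end{equation}

\emph{Harris' theorem} \cite{HM11}. Let $\sT$ be a Markov kernel and $H\ge1$ a function with $\sT H\le\frac12H+C_1$. Suppose that on $\{H\le5C_1\}$ all the measures $\sT(x,\cdot)$ dominate $c_1$ times one probability measure, where $c_1>0$. Then $\sT$ has a unique invariant law $\pi$, and
\begin{equation}\label{eq:harris}
|\sT^lf-\pi(f)|\le C\theta^lH\,\sup(|f|/H),\qquad l\ge0,
\end{equation}
where $C$ and $\theta<1$ depend only on $C_1$ and $c_1$.

\end{document}
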